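# Offline Reinforcement Learning at the Imitation Learning Rate: A Tale of Two Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset has single-policy concentrability at most $C$ exactly when it is a mixture in which a fraction $1/C$ comes from the expert and the rest comes from some *background* distribution. With $N$ samples, the minimax sub-optimality is known to scale as $1/N$ when $C=1$ and as $1/\sqrt N$ for every fixed $C>1$. We show that this slowdown is caused entirely by ignorance of the background.

Consider a discounted Markov decision process with $S$ states, effective horizon $H$ and a known initial distribution. If the background is known, whatever it is, the minimax rate is $\widetilde\Theta(H^2SC/N)$ for every $C\ge1$. This is the rate of imitation learning from $N/C$ labeled demonstrations, and we attain it without labels or gap assumptions. We also determine the minimax rate when the background is seen only through $M$ reward-free samples, for every $M$. The upper bounds come from one concave program, which we call anchored pessimism. When the non-expert actions are uniformly random, it needs no side information and adapts to $C$. For a finite model class $\mathcal M$, maximum likelihood attains the optimal rate $H^2C\log|\mathcal M|/N$. In each case the data that hide the expert's actions also reveal the value of those actions, so the errors of imitation and of value estimation multiply.

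## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from $N$ logged transitions. Its theory offers two kinds of guarantees.

- **The imitation rate.** If a deterministic expert produced every sample, behavior cloning has sub-optimality of order $1/N$ (Rajaraman et al., 2020).
- **The offline RL rate.** If the data only cover the expert, pessimistic algorithms have sub-optimality of order $1/\sqrt N$ (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024).

Rashidinejad et al. (2021) connected the two through the coefficient $C^\star=\max d^\star/\mu$, where $d^\star$ is the expert's occupancy measure and $\mu$ is the data distribution. In contextual bandits they obtained the minimax rate $\sqrt{S(C^\star-1)/N}+S/N$, and they proved a lower bound of the same form for Markov decision processes (MDPs). By this account, any fixed proportion of non-expert data destroys the imitation rate.

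### 1.1 Motivating questions

The condition $C^\star\le C$ says precisely that
$$\mu=\tfrac1C\,d^\star+\left(1-\tfrac1C\right)\nu \tag{1}$$
for some distribution $\nu$, which we call the *background*. In the known lower bounds, $\nu$ changes with the expert so that action frequencies carry no information.

A learner often knows something about $\nu$. It may come from random exploration or from a default controller, or there may be logs from before the expert arrived. Benchmarks are also built by mixing expert data with data from a fixed policy (Fu et al., 2020). The simplest case is a mixture of expert data and uniform data, and the known lower bounds do not apply to it.

**Question 1 (Statistical limit).** *Is the $1/\sqrt N$ rate the cost of having non-expert data, or the cost of not knowing their distribution?*

Subtracting $\nu$ does not answer this question, because sampling noise in the background still conceals the expert at states it rarely visits. Even for uniform $\nu$, every imitation algorithm and the lower confidence bound (LCB) algorithm remain at the slow rate (Proposition 1).

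**Question 2 (Algorithm design).** *Can an efficient algorithm make optimal use of whatever is known about the background?*

### 1.2 Main results

Table 1 lists the guarantees. Here $H=1/(1-\gamma)$ is the effective horizon.

**Table 1.** Sub-optimality, ignoring factors of $\log(SAN)$.

| Knowledge of the background | Rate | Result |
|---|---|---|
| None | $\sqrt{H^3SC/N}$ | Li et al. (2024) |
| $\nu$ known | $H^2SC/N$ | Theorems 2, 3 (optimal) |
| $M$ state-action samples from $\nu$ | $\frac{H^2SC}{N}+H^2S\sqrt{\frac{C(C-1)}{N(M+S)}}$ | Theorem 3 (optimal when below the first row) |
| Actions uniformly random, $C$ unknown | $\frac{H^2SC}{N}\left(1+\sqrt{\frac{C}{SH}}\right)$ | Theorem 4 |
| $\nu$ in a finite family $\mathcal N$ | $H^2C\left(\frac SN+\sqrt{\frac{\log\lvert\mathcal N\rvert}{N}}\right)$ | Proposition 3 |
| $\nu$ known, model class $\mathcal M$ | $H^2C\log\lvert\mathcal M\rvert/N$ | Theorem 5 (optimal) |

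**Contextual bandits.** An action observed $n$ times can hide about $\sqrt n$ expert samples in its fluctuations. The same observations determine its reward to within $1/\sqrt n$. The loss is the product of the hidden mass and the reward error, so $n$ cancels.

**Markov decision processes.** In an MDP the value of an action depends on distant states, which may be covered very differently. We show that the cancellation survives at the level of occupancy measures, with the optimal dependence on $S$, $C$ and $H$. In particular, $\widetilde O(H^2SC/\epsilon)$ mixed transitions and as many reward-free *non-expert* samples suffice for accuracy $\epsilon$. Without the second dataset, order $H^3SC/\epsilon^2$ transitions are necessary when $C\ge2$.

**General model classes.** When the background is fixed, the loss from planning in a wrong model is at most quadratic in the Hellinger distance between the data distributions. Maximum likelihood therefore attains the fast rate without any pessimism.

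**Notation.** We write $x=(s,a)$ and $\langle w,y\rangle=\sum_xw(x)y(x)$. A function of the state is also viewed as a function of $x$. Products and inequalities between vectors are entrywise, and $\theta\cdot f=\sum_s\theta(s)f(s)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

## 2 Background and problem formulation

### 2.1 Markov decision processes

An MDP $\mathsf M=(\mathcal S,\mathcal A,P,R,\rho,\gamma)$ has $S$ states, $A$ actions, transition kernel $P$, random rewards in $[0,1]$ with mean $r$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Policies are stationary and may be randomized. We write $J(\pi)$ for the expected discounted return from $\rho$, and $d^\pi$ for the normalized discounted state-action occupancy measure.

The *expert* $\pi^\star$ is a deterministic policy that is optimal from every state. Its value function, return and occupancy measure are $V^\star$, $J^\star$ and $d^\star$.

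The learner knows $\gamma$ and $\rho$, but not $P$ or $R$. Knowledge of $\rho$ is automatic when there is a fixed start state, and Proposition 4 shows that it is needed. We put $T=\gamma P$ and $\theta=(1-\gamma)\rho$.

### 2.2 Offline data

The dataset consists of $N$ independent tuples $(x_i,r_i,s_i')$ with $x_i\sim\mu$, $r_i\sim R(x_i)$ and $s_i'\sim P(\cdot\mid x_i)$. The distribution $\mu$ satisfies (1), and the samples are not labeled by component. Unless stated otherwise, $C$ is known. Write
$$\alpha=1/C,\qquad m=(1-\alpha)\nu,\qquad C^\pi=\max_x d^\pi(x)/\mu(x).$$
Then $\mu=\alpha d^\star+m$ and $C^{\pi^\star}\le C$.

Let $n(x)$ be the number of occurrences of $x$, and let $\hat\mu=n/N$. Given $\delta\in(0,1]$, set $L=2\log(40SAN/\delta)$ and
$$\lambda(x)=\frac{L}{n(x)+L},\qquad \hat r(x)=\frac{\sum_{i:x_i=x}r_i}{n(x)+L},\qquad \hat T(s'\mid x)=\frac{\gamma\,\#\{i:x_i=x,\ s_i'=s'\}}{n(x)+L}.$$
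These are the empirical estimates after adding, at each pair, $L$ fictitious samples that end the episode without reward.

## 3 A warm-up: contextual bandits

In this section $\gamma=0$. The proofs are in Appendix A.

### 3.1 Why do imitation and pessimism fail separately?

**Proposition 1 (Failure of imitation and of LCB).** *Let $S=A=C=2$, let $\nu$ be uniform, and let $N$ be large.*

*(a) Every algorithm that ignores the rewards has expected sub-optimality $\gtrsim1/\sqrt N$ on some instance.*

*(b) Let $1\le L_N=o(N)$. The rule that maximizes the empirical mean reward minus $\sqrt{L_N/n(s,a)}$ has expected sub-optimality $\gtrsim1/\sqrt{L_NN}$ on some instance.*

The two failures occur on different instances. Imitation fails at a rare context with a large reward gap, while LCB fails at a common context with a small gap.

### 3.2 The benefit of combining them

Consider the following rule at context $s$. If some action satisfies
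$$\sqrt{\hat\mu(s,a)}>\sqrt{m(s,a)}+\sqrt{L/N}, \tag{2}$$
play it. Otherwise play an action maximizing $\hat r(s,a)-2\sqrt{\lambda(s,a)}$.

**Proposition 2 (Fast rate, contextual bandits).** *For every $\nu$ and $C\ge1$, this rule has sub-optimality at most $23SCL/N$ with probability at least $1-\delta$.*

## 4 Anchored pessimism in Markov decision processes

A state-by-state argument is not enough in an MDP. A heavy background at $s$ hides the expert's action there, yet says little about its value if the states that follow are poorly covered. However, those are exactly the states where the expert's visits stand out from the background. To use this information, we optimize over whole occupancy measures.

### 4.1 The algorithm

For $d\ge0$, let
$$q_d(s)=\theta(s)+\sum_xd(x)\hat T(s\mid x)-\sum_ad(s,a).$$
The polytope $\mathcal F=\{d\ge0:q_d\ge0\}$ consists of the flows in the empirical model that may discard mass. The amount discarded at $s$ is $q_d(s)$.

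Define $\mathcal U=\{U\in[0,1]^{\mathcal S}:U-\hat TU\ge0\}$ and
$$\|w\|=\max_{U\in\mathcal U}\Big\langle|w|,\sqrt{\lambda\,(U-\hat TU)}\Big\rangle,\qquad \Gamma(d)=S\max_s\sum_ad(s,a)\lambda(s,a).$$
The function $U-\hat TU$ acts as a variance budget: it is nonnegative, and its expected total along a trajectory is at most one. The seminorm $\|\cdot\|$ is thus a Bernstein penalty maximized over all such budgets. Clearly
$$\|w\|\le\langle|w|,\sqrt\lambda\rangle. \tag{3}$$

> **Algorithm 1: Anchored pessimism**
>
> **Input:** the dataset and an *anchor* $w\in\mathbb R^{\mathcal S\times\mathcal A}$.
>
> 1. Find $\hat d\in\mathcal F$ maximizing $\Phi_w(d)=(1-\gamma)\langle d,\hat r\rangle-11\|d-w\|-\Gamma(d)$.
> 2. Return $\hat\pi=\pi_{\hat d}$, where $\pi_d(a\mid s)\propto d(s,a)$, and $\pi_d(\cdot\mid s)$ is arbitrary if $d(s,\cdot)=0$.

With $w=0$, this is a form of ordinary pessimism. A nonzero anchor exempts the flow attributed to the expert from the main penalty.

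The objective is concave and Lipschitz, and $\|\cdot\|$ is the value of a second-order cone program. An additive $1/N$ approximation can therefore be computed in time polynomial in $S$, $A$ and $N$. Such an error adds only $O(H^2/N)$ to the bounds below.

To build the anchor, take an estimate $\hat m\ge0$ of $m$ and form $\bar z=(\hat\mu-\hat m)_+$. In each state, keep one entry of $\bar z$ that maximizes $\bar z\sqrt\lambda$, and set the others to zero. Call the result $\mathsf Z(\hat m)$. It is our estimate of $\alpha d^\star$.

### 4.2 Performance guarantees

The first guarantee holds for any data distribution.

**Theorem 1 (Oracle inequality).** *With probability at least $1-\delta$, simultaneously for every anchor $w$ and every deterministic policy $\pi$, Algorithm 1 satisfies*
$$J^\star-J(\hat\pi)\lesssim J^\star-J(\pi)+H^2\|w-d^\pi\|+\frac{H^2SC^\pi L}{N}.$$
*On the same event, the anchor $w=0$ gives $J^\star-J(\hat\pi)\lesssim\sqrt{H^3SCL/N}$.*

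**Theorem 2 (Fast rate, MDP).** *With probability at least $1-\delta$, simultaneously for every vector $\hat\nu\ge0$, Algorithm 1 with anchor $C\,\mathsf Z((1-\alpha)\hat\nu)$ satisfies*
$$J^\star-J(\hat\pi)\lesssim\frac{H^2SCL}{N}+H^2\sqrt{\frac{C(C-1)L}{N}}\ \sum_s\max_a\Big|\sqrt{\hat\nu(s,a)}-\sqrt{\nu(s,a)}\Big|.$$
*In particular, if $\nu$ is known, the sub-optimality is $O(H^2SCL/N)$.*

The error in the background is multiplied by $1/\sqrt N$. If $\hat\nu$ is any probability distribution, the sum is at most $\sqrt{2S}$. So even a completely wrong guess retains the $1/\sqrt N$ rate.

**Remark 1.** The same proof applies if the demonstrator in (1) is a sub-optimal deterministic policy $\pi$. The bound then has an additional term $O(J^\star-J(\pi))$.

### 4.3 Information-theoretic limit

Suppose the learner also receives $M$ independent state-action pairs from $\nu$, without rewards or next states. The value $M=\infty$ means that $\nu$ is known. Let $\mathfrak R$ be the minimax expected sub-optimality over all MDPs of the given size and discount factor, and all backgrounds.

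**Theorem 3 (Minimax rate, MDP).** *Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $C\ge1$, $N\ge1$ and $0\le M\le\infty$. Then $\mathfrak r\lesssim\mathfrak R\lesssim\mathfrak r\log(SAN)$, where*
$$\mathfrak r=\min\left\{H,\ \sqrt{\frac{H^3SC}{N}},\ \frac{H^2SC}{N}+H^2S\sqrt{\frac{C(C-1)}{N(M+S)}}\right\}.$$
*The lower bound $\min\{H,H^2SC/N\}$ holds even if $\nu$ is known and the expert's samples are labeled.*

The endpoint $M=0$ is the usual problem with $\rho$ and $C$ given, and our interest is in what happens beyond it. Background samples do not improve the rate until $M$ exceeds $S$. The slow term then decays as $1/\sqrt{NM}$. The imitation rate is reached once $M\ge(1-1/C)N$, which is the expected number of non-expert samples in the dataset.

### 4.4 Architecture of the proof

Define the normalized value function, the action gap and the one-step estimation error by
$$v=(1-\gamma)V^\star,\qquad g=v-(1-\gamma)r-Tv,\qquad e=(1-\gamma)(\hat r-r)+(\hat T-T)v.$$
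Then $0\le v\le1$, $g\ge0$ and $J^\star-J(\pi)=H^2\langle d^\pi,g\rangle$. For $d\in\mathcal F$, put
$$\Lambda(d)=\langle d,g\rangle+q_d\cdot v+\Gamma(d).$$
The next four lemmas hold on a clean event of probability at least $1-\delta$. They are proved in Appendix B.

**Lemma 1 (Validity of the penalty).** *For every $w$, $|\langle w,e\rangle|\le11\|w\|$.*

**Lemma 2 (From flows to policies).** *For every $d\in\mathcal F$, $J^\star-J(\pi_d)\lesssim H^2\Lambda(d)$.*

**Lemma 3 (A feasible comparator).** *Let $\pi$ be deterministic and let $\varepsilon=SC^\pi L/N$. There is $d^\circ\in\mathcal F$ with*
$$\|d^\circ-d^\pi\|\lesssim\varepsilon,\qquad\Lambda(d^\circ)\lesssim\langle d^\pi,g\rangle+\varepsilon,\qquad\|d^\circ\|\lesssim\sqrt{\varepsilon/H}.$$

**Lemma 4 (Error of the anchor).** *For every $\hat m\ge0$,*
$$\|\mathsf Z(\hat m)-\alpha d^\star\|\le\frac{9SL}{N}+9\sqrt{\frac LN}\sum_s\max_a\Big|\sqrt{\hat m(s,a)}-\sqrt{m(s,a)}\Big|.$$

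Lemma 4 is the cancellation from Section 3. Lemma 3 is the main step. Estimating the dynamics moves an occupancy measure by order $1/\sqrt N$ in $\ell_1$. In our seminorm it moves by only order $1/N$, with no factor of $H$.

*Proof of Theorems 1 and 2.* We have $(1-\gamma)\hat r=v-\hat Tv-g+e$. For $d\in\mathcal F$, we also have $\langle d,v-\hat Tv\rangle=\theta\cdot v-q_d\cdot v$. Lemma 1 therefore gives
$$-\Lambda(d)-22\|d-w\|\ \le\ \Phi_w(d)-\theta\cdot v-\langle w,e\rangle\ \le\ -\Lambda(d). \tag{4}$$
The term $\langle w,e\rangle$ can be of order $1/\sqrt N$, but it does not depend on $d$. Since $\Phi_w(\hat d)\ge\Phi_w(d^\circ)$, we obtain
$$\Lambda(\hat d)\le\Lambda(d^\circ)+22\|d^\circ-w\|.$$
Lemmas 2 and 3 now give the oracle inequality.

For $w=0$ and $\pi=\pi^\star$, they give a loss of $O(\sqrt{H^3\varepsilon}+H^2\varepsilon)$. The loss is also at most $H$, and $\min\{H,H^2\varepsilon\}\le\sqrt{H^3\varepsilon}$. This proves Theorem 1. Theorem 2 follows from Theorem 1 with $\pi=\pi^\star$, Lemma 4, and $C\sqrt{1-\alpha}=\sqrt{C(C-1)}$. ∎

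### 4.5 What happens when less is known?

**Only the background policy is known.** Suppose $\nu(s,a)=\nu(s)\pi_0(a\mid s)$, where $\pi_0$ is known and $\pi_0(a\mid s)\le1/2$ for all $s,a$. The state distribution $\nu(s)$ is arbitrary and unknown. This covers uniform data and data from a uniformly random policy. Set
$$\hat\omega(s)=\min_b\frac{\sum_{a\ne b}\hat\mu(s,a)}{1-\pi_0(b\mid s)},\qquad\hat z=\mathsf Z(\hat\omega\pi_0),\qquad\hat\alpha=1-\sum_s\hat\omega(s).$$

If $C$ is unknown too, we let the program choose the scale of the anchor. Put
$$\xi=\sqrt{SL/N},\qquad\psi(t)=t\xi^2+t^{3/2}\xi\sqrt{L/(HN)},\qquad I=\{t\ge1:|1/t-\hat\alpha|\le5\xi\}.$$
The *adaptive version* of Algorithm 1 maximizes the jointly concave function $\Phi_{t\hat z}(d)-c_0\psi(t)$ over $(d,t)\in\mathcal F\times I$. Here $c_0$ is a sufficiently large universal constant, and the output is arbitrary if $I$ is empty.

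**Theorem 4 (Adaptivity).** *In this setting, with probability at least $1-\delta$, the anchor $C\hat z$ gives sub-optimality $O(H^2SCL/N)$. On the same event the adaptive version, which does not use $C$, satisfies*
$$J^\star-J(\hat\pi)\lesssim\frac{H^2SCL}{N}\left(1+\sqrt{\frac{C}{SH}}\right).$$

Hence every mixture of expert and uniform data with a fixed positive expert fraction is learned at rate $\widetilde O(1/N)$. Adaptation costs only a constant factor when $C\le SH$.

**The background lies in a finite family.** In this case the number of states drops out of the slow term.

**Proposition 3.** *Suppose $\nu$ belongs to a known finite set $\mathcal N$. Maximize $\Phi_w(d)$ jointly over $d\in\mathcal F$ and the anchors $w=C\,\mathsf Z((1-\alpha)\nu')$ with $\nu'\in\mathcal N$. With probability at least $1-2\delta$,*
$$J^\star-J(\hat\pi)\lesssim H^2C\left(\frac{SL}{N}+\sqrt{\frac{\log(2|\mathcal N|/\delta)}{N}}\right).$$

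**Two limits.** The extra factor in Theorem 4 is necessary when $S$ is constant, and the fast rate requires knowledge of $\rho$.

**Proposition 4.** *There is a fixed background $\nu$ on four states and two actions, uniform over actions, for which the following hold.*

*(a) Let $2\le H\le C$ and $N\ge C^2$. Suppose the learner knows $\rho$ and $\nu$, but knows only that the coefficient in (1) lies in $[C,2C]$. Then its worst-case expected sub-optimality is $\gtrsim(HC)^{3/2}/N$.*

*(b) Let $H=C=2$. A learner that knows $C$ and $\nu$, but not $\rho$, has worst-case expected sub-optimality $\gtrsim N^{-3/4}$.*

## 5 Maximum likelihood in general model classes

Now let the state and action spaces be countable. Let $\mathcal M$ be a finite class of MDPs that contains the true one, all with the same $\rho$ and $\gamma$. Each model $\mathsf M$ comes with an optimal policy $\pi_{\mathsf M}$, its expert. We assume one of the following.

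- **Fixed background.** The distribution $\nu$ is the same for all models.
- **Fixed background policy.** The background of $\mathsf M$ is the occupancy measure in $\mathsf M$ of a known, arbitrary policy $\pi_0$.

Through (1), each model determines the law $\mathbb P_{\mathsf M}$ of a whole tuple $(x,r,s')$, including the marginal of $x$. Write $D^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ for the squared Hellinger distance.

**Theorem 5 (Fast rate, general models).** *For any two models $\mathsf M$ and $\mathsf M'$,*
$$J_{\mathsf M}(\pi_{\mathsf M})-J_{\mathsf M}(\pi_{\mathsf M'})\lesssim H^2C\,D^2(\mathbb P_{\mathsf M},\mathbb P_{\mathsf M'}). \tag{5}$$
*Consequently, if $\hat{\mathsf M}\in\mathcal M$ maximizes the likelihood of the whole tuples, then with probability at least $1-\delta$,*
$$J^\star-J(\pi_{\hat{\mathsf M}})\lesssim\frac{H^2C\log(|\mathcal M|/\delta)}{N}.$$

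The proof is in Appendix C. For $\gamma\ge1/2$, the first family in Appendix B.6 consists of $2^k$ models with a fixed background, and it forces expected loss $\gtrsim\min\{H,H^2Ck/N\}$. For fixed backgrounds, the rate is therefore optimal up to a constant.

## 6 Related work

### 6.1 Rates in offline RL

The framework and the question of how rates depend on data composition are due to Rashidinejad et al. (2021). Xie et al. (2021) and Li et al. (2024) obtained the sharp horizon dependence at the $1/\sqrt N$ rate; see Chen et al. (2026) for a recent account. Uehara and Sun (2022) treat general model classes, and Kumar et al. (2022) compare offline RL with behavior cloning.

Faster rates are known under gap or margin conditions (Hu et al., 2021; Wang et al., 2022) and for regularized objectives (e.g., Liu, 2026). Our bounds concern the unregularized return and are uniform over MDPs.

### 6.2 Imitation from mixed data

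Separating a mixture using a sample of one component is a classical problem (Blanchard et al., 2010). In imitation learning, Jang et al. (2023) use labeled undesirable demonstrations for this purpose, and Li et al. (2023) use labeled expert data.

Sriraman et al. (2026) study an expert whose action is corrupted at every step, and show that offline imitation then has a cost exponential in the horizon. We mix occupancy measures instead. The expert's share at a given state can then be arbitrarily small, and rewards become essential.

At $C=1$, inequality (5) parallels the squared-Hellinger bound of Foster et al. (2024) for deterministic experts.

### 6.3 Techniques

Pessimism relative to a baseline appears in Petrik et al. (2016), Cheng et al. (2022) and Bhardwaj et al. (2023). These are the closest algorithmic precedents. Their baseline is a given policy or the behavior policy, and their guarantees against an optimal policy are of order $1/\sqrt N$ at best. Our baseline is an estimate of the hidden expert's flow.

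Zhan et al. (2022) optimize over occupancy measures with bounded density ratios. Products of two estimation errors are familiar from doubly robust estimation (Chernozhukov et al., 2018). Our proofs use the total-variance idea of Azar et al. (2013), the missing-mass construction of Rajaraman et al. (2020), and the classical martingale proof of the Carleson embedding inequality (cf. Garsia, 1973).

## 7 Discussion

The coefficient $C$ determines how many expert samples a dataset contains. Whether they can be used at the imitation rate depends on what is known about the other samples. If their law is known, or can be sampled comparably often, labeling the expert's samples would improve the minimax rate by at most a logarithmic factor.

Several questions remain open.

- **Adaptation for very large $C$.** When $C\gg SH$, Theorem 4 and Proposition 4(a) differ by $\sqrt S$ and a logarithm.
- **Value function approximation.** Theorem 5 needs a realizable model class and makes no claim of computational efficiency.
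- **Dependent samples.** We have assumed independent transitions. Data consisting of whole trajectories need a separate analysis.

## Appendix A. Proofs for contextual bandits

### A.1 Proof of Proposition 1

Let $\rho=(p,1-p)$. At context 2, all rewards vanish and the expert plays action 1. At context 1, the rewards are Bernoulli with means $(1\pm\Delta)/2$. The better action has data probability $1/8+p/2$, and the other has $1/8$. Choosing the wrong one costs $p\Delta$.

(a) Take $\Delta=1$ and $p=1/(2\sqrt N)$. Swapping the two actions at context 1 changes the law of the observed pairs by KL divergence $N(p/2)\log(1+4p)\le1/2$. By Pinsker's inequality, the learner errs with probability at least $1/4$ on one of the two instances.

(b) Take $p=1/\sqrt{L_N}$ and $\Delta=1/\sqrt N$. With probability tending to one, both counts exceed $N/10$ and differ by at most $Np$. The two penalties then differ by $O(p\sqrt{L_N/N})=O(1/\sqrt N)$. Given the counts, the difference of the empirical rewards has mean $\Delta$ and standard deviation of order $1/\sqrt N$. By the central limit theorem, the wrong action is chosen with probability bounded away from zero. ∎

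### A.2 Proof of Proposition 2

We use (E1), (E2) and (8) from Appendix B.1. Off the expert's actions we have $\mu=m$, so only the expert's action can satisfy (2).

Suppose no action at $s$ satisfies (2), and let $x=(s,\pi^\star(s))$. Then $\sqrt{\mu(x)}-\sqrt{m(x)}\le2\sqrt{L/N}$, and so
$$\rho(s)=C(\mu(x)-m(x))\le4C\sqrt{\mu(x)L/N}.$$
By (E2), the chosen action loses at most $4\sqrt{\lambda(x)}$ in reward. By (8), the product of these two bounds is at most $16\sqrt2\,CL/N$. Sum over $s$. ∎

## Appendix B. Proofs for MDPs

A *kernel* is a nonnegative matrix $T_1(s'\mid x)$ with row sums at most $\gamma$. The missing mass goes to a terminal state where all functions vanish. Thus $\mathrm{Var}_{T_1}f=T_1f^2-(T_1f)^2$ is a variance, and $\mathrm{Var}_P(\gamma f)\le\mathrm{Var}_Tf$.

For a policy $\pi$, let $G^\pi_{T_1}y(s)$ be the expected total of $y$ along the chain started at $s$. Let $d^\pi_{T_1}$ be the unique solution of
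$$d(s,a)=\pi(a\mid s)\Big[\theta(s)+\sum_xd(x)T_1(s\mid x)\Big].$$
Then $d^\pi_T=d^\pi$, and
$$\langle d^\pi_{T_1},y\rangle=\theta\cdot G^\pi_{T_1}y,\qquad G^\pi_{T_1}(f-T_1f)=f. \tag{6}$$

Put $\sigma^2=\mathrm{Var}_Tv$ and $\phi(t)=2t-t^2$. We have $T\phi(v)=\phi(Tv)-\sigma^2$ and $Tv\le v$, and $\phi$ increases on $[0,1]$. Therefore
$$\phi(v)-T\phi(v)\ge\sigma^2,\qquad\text{and hence}\qquad G^\pi_T\sigma^2\le1\ \text{ for every }\pi. \tag{7}$$

**Definition.** The pair $(T_1,T_2)$ is *$\varepsilon$-close under* $w\ge0$ if, for all $f:\mathcal S\to[-1,1]$,
$$\langle w,|(T_1-T_2)f|\rangle\le\sqrt{\varepsilon\langle w,\mathrm{Var}_{T_1}f\rangle}+\varepsilon.$$
Appendix D proves three deterministic lemmas about close kernels.

### B.1 The clean event

**Lemma 5.** *With probability at least $1-\delta$, all of the following hold.*

- *(E1) $|\sqrt{\hat\mu(B)}-\sqrt{\mu(B)}|\le\sqrt{L/N}$ for every set $B$ of the form $\{(s,a)\}$ or $\{s\}\times(\mathcal A\setminus\{a\})$.*
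- *(E2) $|\hat r-r|\le2\sqrt\lambda$, and $|(\hat T-T)f|\le\sqrt{\lambda\mathrm{Var}_Tf}+2\lambda$ for $f\in\{v,\phi(v)\}$.*
- *(E3) For every $w\ge0$, the pair $(T,\hat T)$ is $7\Gamma(w)$-close under $w$.*
- *(E4) $|\langle d^\star,e\rangle|\lesssim\sqrt{CL/(HN)}+SCL/N$.*

By (E1), $N\mu\le2(n+L)$. Hence, for every deterministic $\pi$,
$$\hat\mu\lambda\le L/N,\qquad\mu\lambda\le2L/N,\qquad\langle d^\pi,\lambda\rangle\le\Gamma(d^\pi)\le2SC^\pi L/N. \tag{8}$$

*Proof.* **(E1).** Chernoff's bound, with $\mathrm{KL}(\mathrm{Bern}(p')\|\mathrm{Bern}(p))\ge(\sqrt{p'}-\sqrt p)^2$, gives failure probability at most $4SAe^{-L}$.

From now on, condition on $x_1,\dots,x_N$. We use the following form of Bernstein's inequality. A sum of independent centered variables bounded by $b$, with total variance at most $V$, exceeds $\sqrt{2V\tau}+b\tau$ in absolute value with probability at most $2e^{-\tau}$. Note that
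$$(\hat T-T)f(x)=\frac{Z_x(f)}{n(x)+L}-\lambda(x)\,Tf(x),\qquad Z_x(f)=\sum_{i:x_i=x}\big(\gamma f(s_i')-Tf(x)\big).$$

**(E2).** Take $b=1$ and $\tau=L/2$, and argue in the same way for the rewards, whose variance is at most $1/4$. The failure probability is at most $6SAe^{-L/2}$.

**(E3).** Fix $f$ in the grid of spacing $1/N$ in $[-1,1]^{\mathcal S}$, which has at most $(3N)^S$ points. Let $\tau_x$ be the least $\tau\ge0$ with
$$|Z_x(f)|\le\sqrt{2\tau\,n(x)\mathrm{Var}_Tf(x)}+2\tau.$$
The $\tau_x$ are independent and $\Pr(\tau_x>\tau)\le2e^{-\tau}$, so $\mathbb Ee^{\tau_x/2}\le3$. It follows that $\mathbb E\exp(\frac12\sum_s\max_a\tau_{s,a})\le(3A)^S$.

Put $t_s=\max_a\tau_{s,a}/L$. By Markov's inequality and a union bound, $\sum_st_s\le S$ at every grid point, except with probability $(9AN)^Se^{-SL/2}\le\delta/4$. At a grid point,
$$|(\hat T-T)f|\le\sqrt{2t_s\lambda\mathrm{Var}_Tf}+(2t_s+1)\lambda.$$
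A general $f$ is within $1/(2N)\le\min_x\lambda(x)$ of a grid point. With the $t_s$ of that point,
$$|(\hat T-T)f|\le\sqrt{2t_s\lambda\mathrm{Var}_Tf}+(3t_s+4)\lambda.$$
Both $\sum_{s,a}w(s,a)\lambda(s,a)t_s$ and $\langle w,\lambda\rangle$ are at most $\Gamma(w)$. Cauchy–Schwarz gives (E3).

**(E4).** Let $Y_i=(1-\gamma)r_i+\gamma v(s_i')\in[0,1]$. For any $w\ge0$,
$$\Big|\langle w,e\rangle-\sum_i\frac{w(x_i)}{n(x_i)+L}\big(Y_i-\mathbb E[Y_i\mid x_i]\big)\Big|\le\langle w,\lambda\rangle. \tag{9}$$
Take $w=d^\star$. On (E1), the weights are at most $2C/N$. Also $\mathrm{Var}(Y_i\mid x_i)\le2(1-\gamma)+2\sigma^2(x_i)$, and $\langle d^\star,\sigma^2\rangle\le1-\gamma$ by (6) and (7). The sum therefore has variance at most $8C/(HN)$. Bernstein's inequality and (8) give (E4), except with probability $2e^{-L/2}$.

The four failure probabilities sum to less than $\delta$. ∎

### B.2 Proof of Lemma 1

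Let $\kappa=1-\hat T\mathbf 1=1-\gamma(1-\lambda)$, so that $\kappa\ge\max\{\lambda,1-\gamma\}$. The function $\phi$ is 2-Lipschitz and $\phi(0)=0$, so $\mathrm{Var}_T\phi(v)\le4\sigma^2$. By (7) and (E2),
$$\phi(v)-\hat T\phi(v)\ge\sigma^2-2\sigma\sqrt\lambda-2\lambda\ge\sigma^2/2-4\lambda.$$
Hence $U=(\phi(v)+5)/6$ satisfies $6(U-\hat TU)\ge\sigma^2/2+\kappa$. In particular, $U\in\mathcal U$. By (E2) and Cauchy–Schwarz,
$$|e|\le\sqrt\lambda\,(\sigma+4\sqrt\kappa)\le\sqrt{18\lambda(\sigma^2/2+\kappa)}\le11\sqrt{\lambda(U-\hat TU)}.$$
Multiply by $|w|$ and sum. ∎

### B.3 Proof of Lemma 2

Add an action $\bot$ that ends the episode. At $(s,\bot)$, set $T=\hat T=0$, $r=\lambda=0$, $g=v(s)$ and $d(s,\bot)=q_d(s)$. Let $\pi'$ choose actions in proportion to the extended $d$, and choose $\bot$ where $d$ vanishes. Then $d=d^{\pi'}_{\hat T}$.

By (E3) and Lemma 6, $(\hat T,T)$ is $42\Gamma(d)$-close under $d$. Moreover, $G^{\pi'}_Tg=v-(1-\gamma)V^{\pi'}\le1$. Lemma 7(b) gives
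$$J^\star-J(\pi')=H^2\langle d^{\pi'}_T,g\rangle\lesssim H^2\Lambda(d).$$
Finally, $\pi'(a\mid s)\le\pi_d(a\mid s)$ for all $a\in\mathcal A$, and rewards are nonnegative. Thus $J(\pi')\le J(\pi_d)$. ∎

### B.4 Proof of Lemma 3

Let $\tilde d=d^\pi_{\hat T}$. By (E3) and (8), $(T,\hat T)$ is $O(\varepsilon)$-close under $d^\pi$, and $\langle d^\pi,\lambda\rangle\le2\varepsilon$.

**Step 1: changing the dynamics.** By (6), $G^\pi_{\hat T}\lambda\le G^\pi_{\hat T}\kappa=1$, and $G^\pi_{\hat T}(U-\hat TU)=U\le1$ for $U\in\mathcal U$. Apply Lemma 8 to
$$z=\operatorname{sign}(d^\pi-\tilde d)\sqrt{\lambda(U-\hat TU)}$$
for each $U\in\mathcal U$, and apply Lemma 7(b) to $\lambda$. This gives
$$\|d^\pi-\tilde d\|\lesssim\varepsilon,\qquad\langle\tilde d,\lambda\rangle\lesssim\varepsilon. \tag{10}$$

**Step 2: capping the flow.** Identify vectors supported on the actions of $\pi$ with vectors indexed by states. Let $d^\circ\ge0$ solve
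$$d^\circ(s)=\min\Big\{2d^\pi(s),\ \theta(s)+\sum_{s'}d^\circ(s')\,\hat T(s\mid s',\pi(s'))\Big\}.$$
The right side is an $\ell_1$ contraction, so a solution exists, and it lies in $\mathcal F$. Put $q=q_{d^\circ}$ and $B=\{s:q(s)>0\}$. On $B$, we have $d^\circ=2d^\pi$.

Let $F(s)$ be the probability that the chain of $(\hat T,\pi)$ started at $s$ ever visits $B$, counting time zero. Along the actions of $\pi$, the function $y=F-\hat TF$ is nonnegative and vanishes off $B$. Also $G^\pi_{\hat T}y=F\le1$. Flow conservation for $d^\circ$ gives
$$\theta\cdot F=\langle d^\circ,y\rangle+q\cdot F=2\langle d^\pi,y\rangle+\sum_sq(s).$$
On the other hand, (6) and Lemma 7(b) give
$$\theta\cdot F=\langle\tilde d,y\rangle\le2\langle d^\pi,y\rangle+O(\varepsilon).$$
Therefore $\sum_sq(s)\lesssim\varepsilon$.

**Step 3: conclusion.** The vector $\tilde d-d^\circ$ solves the flow equation of $(\hat T,\pi)$ with source $q$ in place of $\theta$. It is thus nonnegative, and $\langle\tilde d-d^\circ,U-\hat TU\rangle=q\cdot U\lesssim\varepsilon$ for $U\in\mathcal U$. Cauchy–Schwarz and (10) give $\|\tilde d-d^\circ\|\lesssim\varepsilon$, which proves the first claim.

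The second claim follows from $d^\circ\le2d^\pi$, (8) and the bound on $q$. The third follows by Cauchy–Schwarz from $\langle d^\circ,\lambda\rangle\le4\varepsilon$ and $\langle d^\circ,U-\hat TU\rangle\le\theta\cdot U\le1/H$. ∎

### B.5 Proof of Lemma 4

Let $z=\alpha d^\star=\mu-m$. Since $m\le\mu$,
$$|\bar z-z|\le|\hat\mu-\mu|+|\min\{\hat m,\mu\}-m|\le|\hat\mu-\mu|+2\sqrt\mu\,|\sqrt{\hat m}-\sqrt m|.$$
By (E1) and (8),
$$|\bar z-z|\sqrt\lambda\le3L/N+3\sqrt{L/N}\,|\sqrt{\hat m}-\sqrt m|.$$

Let $E_s$ be the maximum of the left side over the actions at $s$. Consider the contribution of $s$ to $\langle|\mathsf Z(\hat m)-z|,\sqrt\lambda\rangle$. If the retained action is $\pi^\star(s)$, the contribution is at most $E_s$.

Otherwise $z$ vanishes at the retained action, so $\bar z\sqrt\lambda\le E_s$ there. By the selection rule, $\bar z\sqrt\lambda\le E_s$ also at $\pi^\star(s)$, where therefore $z\sqrt\lambda\le2E_s$. The contribution is then at most $3E_s$. Sum over $s$ and use (3). ∎

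### B.6 Proof of Theorem 3

**Upper bound.** Take $\delta=1/N$, so that failure events add $O(H/N)\lesssim\mathfrak r$ to the risk. The bound $H$ is trivial, and Theorem 1 gives the second term of $\mathfrak r$. For the third term, apply Theorem 2 as follows.

- If $M<S$, take $\hat\nu=0$. The sum in Theorem 2 is at most $\sqrt S$.
- If $S\le M<\infty$, take the empirical distribution. As in (E1), the sum is at most $S\sqrt{L/M}$ with probability at least $1-\delta$.
- If $M=\infty$, take $\hat\nu=\nu$.

The learner knows which term of $\mathfrak r$ is smallest and chooses its anchor accordingly.

**Construction of hard instances.** Let $k=S-2$. The states are $1,\dots,k$ and two absorbing states $\oplus,\ominus$. The reward is 1 at $\oplus$ and 0 elsewhere. For a parameter $p\le1/(kH)$, let $\rho(j)=Hp$ for $j\le k$, with the remaining mass on $\ominus$.

An instance is indexed by $b\in\{1,2\}^k$. At state $j$, action $b_j$ leads to $\oplus$ with probability $(1+\Delta)/2$, and action $3-b_j$ does so with probability $(1-\Delta)/2$. All other transitions from $j$ go to $\ominus$. The expert plays action 1 in the absorbing states.

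Then $d^\star(j,b_j)=p$, and $d^\star$ on the absorbing states does not depend on $b$. A wrong action at $j$ costs at least $\gamma H^2p\Delta$. Suppose that changing one coordinate of $b$ changes the law of all observations by at most $1/2$ in total variation. Under a uniform prior on $b$, the learner then errs at each $j$ with probability at least $1/4$. Hence
$$\mathfrak R\gtrsim H^2kp\Delta. \tag{11}$$

**First family: a fixed background.** Let $\nu$ be uniform over the actions at $\ominus$. Take $\Delta=1$ and $p=\min\{1/(kH),C/(2N)\}$. Instances that differ only at $j$ can be coupled to give the same observations unless $j$ is sampled. That event has probability at most $Np/C\le1/2$, and the coupling remains valid with labels. By (11),
$$\mathfrak R\gtrsim\min\{H,H^2SC/N\}. \tag{12}$$
This settles the cases $C=1$ and $M=\infty$.

**Second family: a masking background.** Let $\eta=1-\alpha>0$, and put
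$$t=\min\Big\{\frac{\eta}{4(M+k)},\frac1{CkH}\Big\},\qquad p=Ct.$$
Let $\nu$ put mass $t/\eta$ on each pair $(j,3-b_j)$, and spread the rest uniformly over the actions at $\ominus$. Then $\mu(j,1)=\mu(j,2)=t$, and $\mu$ does not depend on $b$. Between neighboring instances, the background samples differ in total variation by at most $Mt/\eta\le1/4$.

If $Nt\ge1$, take $\Delta=1/(7\sqrt{Nt})$. The main datasets then have KL divergence at most $2Nt\cdot3\Delta^2\le1/8$, and hence total variation distance at most $1/4$. By (11),
$$\mathfrak R\gtrsim H^2kC\sqrt{t/N}\asymp\min\left\{H^2S\sqrt{\frac{C(C-1)}{N(M+S)}},\ \sqrt{\frac{H^3SC}{N}}\right\}.$$
If $Nt<1$, the right side is $O(H^2SC/N)$, so its minimum with $H$ is covered by (12). In both cases, combining with (12) gives $\mathfrak R\gtrsim\mathfrak r$. ∎

### B.7 Proof of Theorem 4

We may assume $\xi\le1$, since otherwise the bounds exceed $H$. Let $\omega(s)=(1-\alpha)\nu(s)$. If $\hat\mu$ is replaced by $\mu$, every ratio in the definition of $\hat\omega(s)$ is at least $\omega(s)$, with equality at $b=\pi^\star(s)$. The denominators are at least $1/2$, so (E1) gives $|\sqrt{\hat\omega}-\sqrt\omega|\le\sqrt{2L/N}$.

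Lemma 4 and Cauchy–Schwarz now yield
$$\|\hat z-\alpha d^\star\|\le22\xi^2,\qquad|\hat\alpha-\alpha|\le2\sqrt2\,\xi+2\xi^2\le5\xi.$$
The first claim follows from Theorem 1. The second inequality shows that $C\in I$.

For $t\in I$, we have $|t\alpha-1|\le\min\{10t\xi,\,1+t/C\}$. By Lemma 1 and (E4),
$$\begin{aligned}|\langle t\hat z-d^\star,e\rangle|&\le11t\,\|\hat z-\alpha d^\star\|+|t\alpha-1|\,|\langle d^\star,e\rangle|\\&\lesssim(t+C)\xi^2+t\xi\sqrt{CL/(HN)}.\end{aligned}$$
Since $t\sqrt C\le t^{3/2}+C^{3/2}$, this is at most $c_0(\psi(t)+\psi(C))$ for a universal constant $c_0$.

Let $(\hat d,\hat t)$ be the maximizer, and put $\beta=\theta\cdot v+\langle d^\star,e\rangle$. Take $d^\circ$ from Lemma 3 with $\pi=\pi^\star$. Using both sides of (4),
$$\beta+c_0\psi(C)-\Lambda(\hat d)\ \ge\ \Phi_{\hat t\hat z}(\hat d)-c_0\psi(\hat t)\ \ge\ \Phi_{C\hat z}(d^\circ)-c_0\psi(C)\ \ge\ \beta-O(\psi(C)).$$
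By Lemma 2, the sub-optimality is $O(H^2\psi(C))$, which is the stated bound. ∎

### B.8 Proof of Proposition 3

Each candidate anchor $w$ depends only on $x_1,\dots,x_N$. It satisfies $0\le w\le C\hat\mu$ and has at most one nonzero entry per state. Hence the weights in (9) are at most $C/N$, and $\langle w,\lambda\rangle\le SCL/N$. By Hoeffding's inequality, with probability at least $1-\delta$, every candidate satisfies
$$|\langle w,e\rangle|\le C\sqrt{\log(2|\mathcal N|/\delta)/(2N)}+SCL/N.$$
Compare the maximizer with the pair formed by the correct anchor and $d^\circ$. By (4) and Lemmas 3 and 4,
$$\Lambda(\hat d)\le O(SCL/N)+2\max_w|\langle w,e\rangle|.$$
Lemma 2 finishes the proof. ∎

### B.9 Proof of Proposition 4

Use the states $s_1,s_2,\oplus,\ominus$, with absorbing states and rewards as in Appendix B.6. We define two instances, indexed by $\pm$.

At $s_2$, both actions lead to $\oplus$ with probability $1/2\pm\Delta$. At $s_1$, action 1 leads to $s_2$, and action 2 leads to $\oplus$ with probability $\gamma/2$. All remaining transitions go to $\ominus$. The expert plays action 1 everywhere, except at $s_1$ in instance $-$.

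Let $\nu$ be uniform on $\{s_1,\oplus,\ominus\}\times\{1,2\}$. Let $\rho(s_1)=p$, and put all initial mass not assigned to $s_1$ or $s_2$ on $\ominus$. A mistake at $s_1$ costs $p\gamma^2H\Delta$. By Pinsker's inequality, it suffices to make the KL divergence between the two datasets at most $1/2$. Below, $c$ is a small universal constant.

(a) Let $\rho(s_2)=1/2$, and use the coefficients $C_-=C$ and $C_+=C(1+2\gamma p)$. In both instances, $\mu(s_2,1)=1/(2CH)$ and $\mu(s_2,2)=0$. The other six entries of $\mu$ are at least $1/12$ and differ between the instances by $O((p+\Delta)/C)$. The KL divergence is therefore
$$O\Big(\frac{N(p+\Delta)^2}{C^2}+\frac{N\Delta^2}{CH}\Big).$$
Take $p=cC/\sqrt N$ and $\Delta=c\sqrt{CH/N}$, and note that $\Delta\le p\le c$.

(b) Let $\rho(s_2)=0$ in instance $+$ and $\rho(s_2)=\gamma p$ in instance $-$. Then $\mu(s_2,1)=\gamma p/(CH)$ in both, and the other entries differ by $O(p)$. The KL divergence is $O(Np^2+Np\Delta^2)$. Take $p=cN^{-1/2}$ and $\Delta=cN^{-1/4}$. ∎

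## Appendix C. Proof of Theorem 5

Unprimed symbols refer to $\mathsf M$ and primed symbols to $\mathsf M'$. Thus $d$ and $d'$ are the two experts' occupancy measures, each in its own model. Let $\epsilon=D(\mathbb P_{\mathsf M},\mathbb P_{\mathsf M'})$, and let $K_x$ be the law of $(r,s')$ given $x$. In this appendix we redefine
$$\lambda(x)=\tfrac12D^2(K_x,K'_x)\in[0,1],\qquad e=(1-\gamma)(r'-r)+(T'-T)v.$$
Data processing and the triangle inequality give $D(\mu,\mu')\le\epsilon$ and $\langle\mu+\mu',\lambda\rangle\le4\epsilon^2$. By (1),
$$\langle d+d',\lambda\rangle+(C-1)\langle\nu+\nu',\lambda\rangle\le4C\epsilon^2. \tag{13}$$

**Step 1: closeness.** For densities $k,k'$, write $k'-k=2\sqrt k(\sqrt{k'}-\sqrt k)+(\sqrt{k'}-\sqrt k)^2$. Integrating against $\varphi-K\varphi$ shows that, for $|\varphi|\le1$,
$$|K'\varphi-K\varphi|\le\sqrt{8\lambda\mathrm{Var}_K\varphi}+4\lambda. \tag{14}$$
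The same holds with $K$ and $K'$ exchanged.

Let $T_0=(1-\lambda)T$ and $T_0'=(1-\lambda)T'$. For $|f|\le1$, we have $|(T-T_0)f|\le\lambda$ and $\mathrm{Var}_Tf\le\mathrm{Var}_{T_0}f+\lambda$, and likewise with primes. Hence every ordered pair from $\{T,T',T_0,T_0'\}$ is $O(\langle w,\lambda\rangle)$-close under every $w\ge0$.

For every $\pi$, (6) gives $G^\pi_{T_0}\lambda\le1$ and $G^\pi_{T_0'}\lambda\le1$. Put $u=(\sigma^2+1-\gamma+\lambda)/3$. Then $G^\pi_{T_0}u\le1$ by (7). Applying (14) to $\varphi=(1-\gamma)r+\gamma v(s')$ gives $|e|\le10\sqrt{\lambda u}$. Lemma 8, applied to $e/10$, now shows that
$$|\langle d^\pi_{T_1}-d^\pi_{T_0},e\rangle|\lesssim\langle d^\pi_{T_1},\lambda\rangle\qquad\text{for all }\pi\text{ and }T_1\in\{T,T',T_0'\}. \tag{15}$$

**Step 2: the product of the two errors.** The function $\varphi$ above takes values in $[0,1]$, and total variation distance is at most $D$. So $e^2\le2\lambda$. By Cauchy–Schwarz,
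$$|\langle\mu'-\mu,e\rangle|\le D(\mu,\mu')\sqrt{2\langle\mu+\mu',e^2\rangle}\le4\epsilon^2.$$
For a fixed background, $\nu=\nu'$. For a fixed background policy, (15) with $\pi=\pi_0$ and (13) give $(C-1)|\langle\nu'-\nu,e\rangle|\lesssim C\epsilon^2$. In both cases, (1) yields
$$|\langle d'-d,e\rangle|\lesssim C\epsilon^2. \tag{16}$$

**Step 3: optimality in $\mathsf M'$.** Let $d''$ be the occupancy measure of $\pi_{\mathsf M}$ under $T_0'$. By Lemma 7(b) and (13), $\langle d'',\lambda\rangle\lesssim C\epsilon^2$. Applying (15) twice then gives $|\langle d-d'',e\rangle|\lesssim C\epsilon^2$.

The policy $\pi_{\mathsf M'}$ is optimal in $\mathsf M'$, rewards are nonnegative, and $T_0'\le T'$. Hence $\langle d',r'\rangle\ge\langle d'',r'\rangle$. Substitute $(1-\gamma)r'=v-T'v-g+e$, and use (6) and $\langle d'',g\rangle=0$. This gives
$$\theta\cdot v-\langle d',g\rangle+\langle d',e\rangle\ge\theta\cdot v-\langle d'',\lambda\rangle+\langle d'',e\rangle.$$
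Together with (16), it follows that $\langle d',g\rangle\lesssim C\epsilon^2$.

Finally, apply Lemma 7(b) with the pair $(T',T)$, the policy $\pi_{\mathsf M'}$ and $y=g$. We obtain $\langle d_T^{\pi_{\mathsf M'}},g\rangle\lesssim C\epsilon^2$, which is (5).

**Step 4: maximum likelihood.** Apply Markov's inequality to the square root of the likelihood ratio. A model at distance $\epsilon$ from the truth has likelihood at least that of the truth with probability at most $(1-\epsilon^2/2)^N$. By a union bound, $\hat{\mathsf M}$ has $\epsilon^2\le2\log(|\mathcal M|/\delta)/N$ with probability at least $1-\delta$. ∎

## Appendix D. Auxiliary lemmas

**Lemma 6 (Symmetry).** *If $(T_1,T_2)$ is $\varepsilon$-close under $w$, then $(T_2,T_1)$ is $6\varepsilon$-close under $w$.*

*Proof.* Let $\Sigma_i=\langle w,\mathrm{Var}_{T_i}f\rangle$. Since $\mathrm{Var}_{T_1}(f^2)\le4\mathrm{Var}_{T_1}f$,
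$$\Sigma_1-\Sigma_2\le\big\langle w,|(T_1-T_2)f^2|+2|(T_1-T_2)f|\big\rangle\le4\sqrt{\varepsilon\Sigma_1}+3\varepsilon\le\Sigma_1/2+11\varepsilon.$$
Thus $\Sigma_1\le2\Sigma_2+22\varepsilon$. Substitute this into the definition of closeness. ∎

In the next two lemmas, fix a policy $\pi$ and write $d_i=d^\pi_{T_i}$ and $G_i=G^\pi_{T_i}$. Assume that $(T_1,T_2)$ is $\varepsilon$-close under $d_1$. All functions are bounded.

**Lemma 7 (Change of dynamics).** *Suppose $F=G_2y$ satisfies $|F|\le1$.*

*(a) $|\langle d_1-d_2,y\rangle|\le\sqrt{8\varepsilon\langle d_1,|Fy|\rangle}+4\varepsilon$.*

*(b) If $y\ge0$, then $\langle d_i,y\rangle\le2\langle d_j,y\rangle+16\varepsilon$ for $\{i,j\}=\{1,2\}$.*

*Proof.* The functions $F-T_2F$ and $y$ have the same $\pi$-average at each state. By (6),
$$\langle d_2-d_1,y\rangle=\langle d_1,(T_2-T_1)F\rangle.$$
Let $X=\langle d_1,|(T_1-T_2)F|\rangle$. Applying (6) to $F^2$ gives $\langle d_1,T_1F^2\rangle\le\langle d_1,F^2\rangle$. Therefore
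$$\langle d_1,\mathrm{Var}_{T_1}F\rangle\le\langle d_1,F^2-(T_1F)^2\rangle\le2\langle d_1,F(F-T_1F)\rangle\le2\langle d_1,|Fy|\rangle+2X.$$
Closeness now gives $X\le\sqrt{2\varepsilon\langle d_1,|Fy|\rangle}+X/2+2\varepsilon$, which proves (a). If $y\ge0$, the right side of (a) is at most $\langle d_1,y\rangle/2+8\varepsilon$, which proves (b). ∎

**Lemma 8 (Second-order stability).** *Let $u,\ell\ge0$ satisfy $G_2u\le1$ and $G_2\ell\le1$. If $|z|\le\sqrt{u\ell}$, then*
$$|\langle d_1-d_2,z\rangle|\lesssim\varepsilon+\langle d_1,\ell\rangle.$$

*Proof.* Replace $z$, $u$ and $\ell$ by their $\pi$-averages, which are functions of the state. By Cauchy–Schwarz, the hypotheses are preserved. Put $y=\sqrt{u\ell}$ and $F=G_2y$, so that $|G_2z|\le F\le1$. We first show that
$$\langle d_2,yF\rangle\le8\langle d_2,\ell\rangle. \tag{17}$$

Let $(s_t)$ be the chain of $(T_2,\pi)$ started from $\rho$, and let $Z=\sum_ty(s_t)$. Expanding the square gives
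$$\mathbb EZ^2\le2\,\mathbb E\sum_ty(s_t)F(s_t).$$
Let $W_t=\max_{j\le t}F(s_j)^2$ and $W_{-1}=0$. Since $F(s_t)\le\mathbb E[Z\mid s_0,\dots,s_t]$, Doob's inequality gives $\mathbb EW_\infty\le4\,\mathbb EZ^2$. By the Markov property and $G_2u\le1$,
$$\mathbb E\sum_tu(s_t)F(s_t)^2\le\mathbb E\sum_j(W_j-W_{j-1})\sum_{t\ge j}u(s_t)\le\mathbb EW_\infty.$$
Multiplying by $1-\gamma$, we obtain $\langle d_2,uF^2\rangle\le8\langle d_2,yF\rangle$. Cauchy–Schwarz gives $\langle d_2,yF\rangle^2\le\langle d_2,\ell\rangle\langle d_2,uF^2\rangle$, and (17) follows.

Lemma 7(b) applies to $\ell$. It also applies to $yF$, because $G_2(yF)\le G_2y\le1$. Together with (17), it gives
$$\langle d_1,yF\rangle\lesssim\langle d_2,\ell\rangle+\varepsilon\lesssim\langle d_1,\ell\rangle+\varepsilon.$$
Finally, apply Lemma 7(a) to $z$ and use $|z\,G_2z|\le yF$. ∎
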